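# Stopping a Delayed Control-Affine System with Minimum Energy: Small-Delay Continuation under a Generic Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A delayed system that reaches an equilibrium need not stay there unless its history is also at rest. We study the minimum-energy problem with this infinite-dimensional terminal constraint. The systems are smooth and control-affine, with any number of inputs and finitely many state delays of fixed, possibly irrational, ratios. We assume bounded vector fields, a unique and normal solution of the non-delayed problem, and a generic rank condition at the target. For small delays, the constraint reduces exactly to one scalar equation per state. Optimal controls exist and converge to the non-delayed one, and the adjoint vectors converge outside a terminal layer a few delays long. We compute the price of stopping to first order. With one input and $q$ delayed variables it is $q\tau u_0(T)^2$, where $\tau$ is the largest delay and $u_0$ is the non-delayed optimal control. If the final time is not conjugate, Newton's method converges from the non-delayed solution.

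## I. Introduction

Write the state as $x=(y,z)\in\mathbb R^{n-q}\times\mathbb R^q$, where $1\le q\le n$ and $z$ contains all variables that act with delay. Fix $T>0$, ratios $0<\theta_1<\dots<\theta_r=1$ and a history $\phi\in C^0([-1,0],\mathbb R^n)$. For $0\le\tau\le\min(1,T)$, consider

$$
\begin{cases}
\dot x(t)=F\big(x(t),z(t-\theta_1\tau),\dots,z(t-\theta_r\tau)\big)+G(x(t))\,u(t),\\
x=\phi \text{ on } [-1,0],\qquad u\in L^2((0,T),\mathbb R^m).
\end{cases}\tag{1}
$$

The maps $F$ and $G$ are smooth, and the target is an equilibrium placed at the origin: $F(0)=0$. Problem $(\mathbf{OCP})_\tau$ is to minimize $\int_0^T|u|^2dt$ subject to $x(T)=0$. Its value is denoted by $V(\tau)$.

Bonalli, Hérissé and Trélat [1] proposed solving such problems by continuation from $\tau=0$. For one input and one delay, they proved convergence of the optimal trajectories and adjoint vectors as $\tau\to0$. In [2] they extended this to nonlinear problems with control constraints, again with a finite-dimensional target.

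Reaching the target is not yet a rendezvous, because the delayed terms keep acting after time $T$. The vehicle in the example of [1], for instance, goes on turning after it arrives. We therefore consider the problem $(\mathbf{RDV})_\tau$ with the same cost and the constraint

$$
x(T)=0,\qquad z(t)=0\quad\text{for all }t\in[T-\tau,T].\tag{2}
$$

Under (2), the system remains at the target with zero control. The value of $(\mathbf{RDV})_\tau$ is denoted by $V^*(\tau)$. This is a form of Krasovskii's damping problem [3], and it raises two difficulties.

The first is that (2) prescribes $q$ functions using $m$ controls. When $m<q$, the linearized constraint is not onto in $H^1$ (see [4]). Classical works on function-space targets [5], [6], [7] need full-rank or regularity hypotheses to obtain normal multipliers. Linear systems are well understood [8], [9]. In particular, Barkhayev [10] studies minimum-energy null controls for a fixed delay and shows that, with one input, the time needed is in general more than $n$ delays. The passage to nonlinear systems is delicate [11], and (2) can be infeasible for every $\tau>0$ (Section III-C).

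The second is that the limit $\tau\to0$ is singular. Solving (2) requires repeated differentiation on intervals of length $\tau$, while the limit problem has only $n$ scalar constraints.

Our approach rests on a regularity property. Under a generic rank condition, a trajectory satisfying (2) gains one derivative on each of its last delay intervals, although the control is only assumed to be in $L^2$. To leading order, the highest derivatives obey a linear discrete-time system that does not depend on $\tau$. Condition (2) becomes a deadbeat control problem for that system. This removes both difficulties for small delays and gives the exact first-order cost of stopping. We know of no earlier small-delay convergence theorem for nonlinear underactuated problems with constraint (2).

Section II states the assumptions, the results and the algorithm. Section III contains the proofs, Section IV gives examples, and Section V lists open questions. Two technical lemmas are proved in Section VI.

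## II. Assumptions, Main Result and Algorithm

Let $\|\cdot\|$ be the $L^2$ norm, and let $E(v)$ be the end-point of the non-delayed system driven by $v$. The first three assumptions are those of [1].

- $(H_1)$ $F$ and $G$ are bounded.
- $(H_2)$ $(\mathbf{OCP})_0$ has a unique solution $(x_0,u_0)$, with $x_0=(y_0,z_0)$.
- $(H_3)$ This solution has no abnormal lift, that is, $dE(u_0)$ is onto.

There is then a unique normal adjoint vector $p_0$. It satisfies $2u_0=G(x_0)^\top p_0$ and $2\langle u_0,v\rangle=p_0(T)\cdot dE(u_0)v$ for all $v$. In particular, $u_0$ is continuous.

Let $\partial_iF$ be the derivative of $F$ in its $i$-th delayed argument. Let $A_i$ and $B$ be the last $q$ rows of $\partial_iF(0)$ and $G(0)$. Set

$$
A=A_r,\qquad K_j=[B,AB,\dots,A^{j-1}B],\qquad \nu=\lfloor q/m\rfloor,\qquad \kappa=\nu+1 .
$$

- $(H_4)$ $K_\nu$ is injective and $K_\kappa$ is onto. The first condition is void if $\nu=0$.

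This holds for an open dense set of pairs $(A,B)$. For one input, it says that $(A,B)$ is controllable. The Kalman matrix of the delayed pair also appears in the linear theory [8].

To describe the end of the maneuver, define on $L^2((0,1),\mathbb R^q)$ the operator

$$
(\mathcal Ab)(s)=\sum_{i=1}^rA_i\,b(s-1+\theta_i),
$$

where $b$ is extended by zero to negative arguments. Let $\mathcal C$ be the set of $c\in L^2((0,1),\mathbb R^m)$ such that

$$
\mathcal A^\nu Bc+\sum_{j<\nu}\mathcal A^jBc_j=0\quad\text{for some } c_0,\dots,c_{\nu-1}\in L^2((0,1),\mathbb R^m).
$$

By Lemma 1 (Section VI), $\mathcal C$ is a closed subspace. Let $c_*$ be the orthogonal projection onto $\mathcal C$ of the constant function $u_0(T)$, and set

$$
P=\nu|u_0(T)|^2+\int_0^1|u_0(T)-c_*(s)|^2ds,\qquad
W=\sum_{i=1}^r\theta_i\int_0^T p_0\cdot\partial_iF(x_0,z_0,\dots,z_0)\,\dot z_0\,dt .
$$

Along a trajectory of (1), let $M_0(t)$ be the derivative of the right-hand side with respect to $x(t)$. For $i\ge1$, let $M_i(t)$ be the $n\times n$ matrix $[\,0,\ \partial_iF\,]$.

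**Theorem 1.** *Assume $(H_1)$–$(H_4)$. For all sufficiently small $\tau>0$, problem $(\mathbf{RDV})_\tau$ has a solution. For any choice of solutions $(x_\tau,u_\tau)$, the following hold as $\tau\to0$.*

*(a) $u_\tau\to u_0$ strongly in $L^2$, and $x_\tau\to x_0$ uniformly.*

*(b) There is a function $p_\tau$ of bounded variation on $[0,T-\kappa\tau]$ such that, on this interval, $2u_\tau=G(x_\tau)^\top p_\tau$ almost everywhere and $\sup|p_\tau-p_0|\to0$. On $[0,T-(\kappa+1)\tau)$, it is absolutely continuous and solves*

$$
\dot p_\tau(t)=-M_0(t)^\top p_\tau(t)-\sum_{i=1}^rM_i(t+\theta_i\tau)^\top p_\tau(t+\theta_i\tau).\tag{3}
$$

*(c) The values satisfy*

$$
V(\tau)=V(0)+\tau W+o(\tau),\qquad V^*(\tau)=V(\tau)+\tau P+o(\tau).
$$

*(d) The rescaled control $s\mapsto u_\tau(T-s\tau)$ converges in $L^2(0,\kappa)$ to the function equal to $0$ on $(0,\nu)$ and to $c_*(s-\nu)$ on $(\nu,\kappa)$.*

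The term $W$ is the usual sensitivity to a small delay (compare [12]). The new term is $P$. If $m$ divides $q$, then $\mathcal C$ is the whole space and $P=\nu|u_0(T)|^2$. For the single-input system of [1], where $q=n$, this gives

$$
V^*(\tau)-V(\tau)=n\,\tau\,u_0(T)^2+o(\tau).
$$

To leading order, the optimal control then switches off $n$ delays before arrival.

The proof is constructive. Section III-A builds a map $S_\tau$ that replaces the end of a control by a stopping maneuver. It also builds a defect $E_\tau$ with values in $\mathbb R^n$ and a reduced cost $J_\tau$. Set $E_0=E$, $J_0=\|\cdot\|^2$ and

$$
\mathcal K_\tau(v,\lambda)=\big(\nabla J_\tau(v)-dE_\tau(v)^*\lambda,\ E_\tau(v)\big).
$$

The algorithm is as follows.

1. Solve $(\mathbf{OCP})_0$ and set $(v,\lambda)=(u_0,p_0(T))$.
2. Increase $\tau$ and solve $\mathcal K_\tau=0$ by Newton's method, starting from the previous zero. Repeat until the desired delay is reached.
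3. Return $S_\tau(v)$.

**Theorem 2.** *Assume $(H_1)$–$(H_4)$, and assume that $T$ is not conjugate, in the sense that $d\mathcal K_0(u_0,p_0(T))$ is invertible. There is a ball centered at $(u_0,p_0(T))$, independent of $\tau$, with the following properties for all sufficiently small $\tau>0$.*

- *$\mathcal K_\tau$ has exactly one zero $(v_\tau,\lambda_\tau)$ in the ball.*
- *Newton's method converges quadratically to this zero from every point of the ball.*
- *$S_\tau(v_\tau)$ is the unique optimal control of $(\mathbf{RDV})_\tau$.*

## III. Proof of Theorems 1 and 2

Throughout, $\tau$ is small and $C$ denotes constants independent of $\tau$. Put $t_j=T-j\tau$ and $I_j=(t_{j+1},t_j)$.

Let $x^v_\tau$ be the trajectory of (1) with control $v$. We use the following standard consequences of $(H_1)$ and Gronwall's inequality, valid on bounded subsets of $L^2$ (compare [1]).

- The derivative $\dot x^v_\tau$ is bounded in $L^2$.
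- The map $v\mapsto x_\tau^v\in C^0$ is smooth, with derivatives bounded uniformly in $\tau$. It sends weakly convergent sequences to uniformly convergent ones.
- We have $\|x^v_\tau-x^v_0\|_\infty\le C\tau$, because $\int_0^T|z(t)-z(t-\theta_i\tau)|\,dt\le C\tau$.

### A. Reduction Theorem

For $k\ge1$, let $Y_k$ be the space of functions $g$ on $(t_k,\infty)$, scalar or vector valued, that vanish after $T$ and satisfy

$$
g\in H^{k-1-j}(t_{j+1},\infty),\qquad 0\le j<k.
$$

We call $g^{(k-1-j)}$ the *top derivative* of $g$ on $I_j$, and set

$$
\|g\|_k^2=\sum_{j<k}\|g^{(k-1-j)}\|^2_{L^2(I_j)} .
$$

Integrating backward from $T$ shows that the top derivatives can be prescribed freely in $L^2$ and determine $g$. It also gives

$$
\|g^{(l)}\|_{L^\infty(I_j)}\le C\sqrt\tau\,\|g\|_k\qquad (l<k-1-j).\tag{4}
$$

Hence $\|\cdot\|_k$ is equivalent, uniformly in $\tau$, to the sum of the Sobolev norms in the definition of $Y_k$. In particular, the advances $g\mapsto g(\cdot+h)$, $h\ge0$, are uniformly bounded on $Y_k$.

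Let $X_k$ be the Hilbert space of triples $w=(y,z,u)$ such that $y(T)=0$ and $\dot y$, $z(\cdot-\tau)$ and $u$ belong to $Y_k$. Its norm is also denoted by $\|w\|_k$. Here $z$ is defined on $(t_{k+1},\infty)$, vanishes after $T-\tau$, and may jump at $t_k$. Thus (2) is built into $X_k$.

On $(t_k,\infty)$, put $x=(y,z)$ and

$$
\xi=\big(x,z(\cdot-\theta_1\tau),\dots,z(\cdot-\theta_r\tau)\big).
$$

Both $\dot x$ and $\xi$ belong to $Y_k$, with norms at most $C\|w\|_k$. Since $x(t)=-\int_t^T\dot x$, we have

$$
\|x\|_{L^\infty(t_k,\infty)}\le C\sqrt\tau\,\|w\|_k,\qquad \|x\|_k\le C\tau\|w\|_k.\tag{5}
$$

On $(t_k,\infty)$, the differential equation in (1) reads $\mathcal Lw=\mathcal R(w)$, where

$$
\mathcal Lw=\dot x-dF(0)\xi-G(0)u,\qquad \mathcal R(w)=F(\xi)-dF(0)\xi+(G(x)-G(0))u .
$$

Lemmas 1 and 2 in Section VI give the required estimates on $\mathcal L$ and $\mathcal R$.

Let $N=\{c\in\mathbb R^m: A^\nu Bc\in\operatorname{ran}K_\nu\}$, and let $\Pi$ be the orthogonal projector onto $N$. Let $\mathcal C_\tau$ be the space of functions $c$ supported in $\bar I_\nu$ whose rescaling $\hat c(s)=c(t_\nu-s\tau)$ belongs to $\mathcal C$. Finally, let $Q_\tau$ be the orthogonal projector of $L^2(0,T)$ onto

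$$
\mathcal H_\tau=L^2(0,t_\kappa)\oplus\mathcal C_\tau .
$$

**Theorem 3.** *Assume $(H_1)$ and $(H_4)$. There is a constant $C_0\ge1$ with the following property. For every $R>0$ and all sufficiently small $\tau>0$, there are smooth maps $S_\tau$ and $E_\tau$ on the ball $\|v\|<R$, with values in $L^2$ and $\mathbb R^n$ and depending only on $Q_\tau v$, such that:*

1. *If $E_\tau(v)=0$, then $S_\tau(v)$ is admissible for $(\mathbf{RDV})_\tau$.*
2. *Every admissible control of norm less than $R/C_0$ equals $S_\tau(v)$ for some $v\in\mathcal H_\tau$ with $E_\tau(v)=0$.*
3. *$S_\tau-Q_\tau=O(\sqrt\tau)$ in $C^3$. The maps $E_\tau$ are bounded in $C^3$ and converge to $E$ in $C^2$.*

**Proof.** *Step 1: the stopping maneuver.* Take a history $\zeta\in C^0(\bar I_\kappa,\mathbb R^q)$ and a profile $c\in\mathcal C_\tau$, both in bounded sets. We seek $w\in X_\kappa$ such that

$$
\mathcal Lw=\mathcal R(w),\qquad z|_{I_\kappa}=\zeta,\qquad \Pi u|_{I_\nu}=\Pi c .\tag{6}
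$$

With the operators $\mathcal L^\flat$ and $\mathcal T$ of Lemma 1, this is the fixed-point equation

$$
w=\mathcal T\big((\mathcal L^\flat-\mathcal L)w+\mathcal R(w),\ \zeta,\ \Pi c\big)
$$

on the affine space $\{z|_{I_\kappa}=\zeta\}$. Fix any sufficiently large ball in that space. By Lemma 1 and Lemma 2(i), for small $\tau$ the right-hand side maps this ball into itself and has Lipschitz constant $O(\sqrt\tau)$. So (6) has a unique solution $w$ in the ball. By the implicit function theorem, $w$ is smooth in $(\zeta,c)$, with uniform $C^3$ bounds.

Put $w^\flat=\mathcal T(0,0,\Pi c)$. Since $\|\zeta\|_{L^2}\le\sqrt\tau\|\zeta\|_\infty$, the fixed-point equation shows that $w-w^\flat$ is $O(\sqrt\tau)$ in $C^3$, as a map into $X_\kappa$. Since $\mathcal R(0)=0$, it also gives

$$
\|w-w^\flat\|_\kappa\le C\sqrt\tau\,(\|\zeta\|_\infty+\|c\|).
$$

The control component of $w^\flat$ equals $c$ on $I_\nu$, by Lemma 1(iii). By (4), its $L^2$ norm on $(t_\nu,T)$ is at most $C\tau\|c\|$.

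Denote by $u^{\rm st}(\zeta,c)$ the control component of $w$, and put $\Xi(\zeta,c)=x(t_\kappa^+)$. Using (5), we obtain

$$
\|u^{\rm st}-c\|_{L^2(t_\kappa,T)}\le C\sqrt\tau\,(\|\zeta\|_\infty+\|c\|),\qquad
|\Xi|\le C(\tau\|\zeta\|_\infty+\sqrt\tau\,\|c\|).\tag{7}
$$

Moreover, both $u^{\rm st}-c$ and $\Xi$ are $O(\sqrt\tau)$ in $C^3$.

*Step 2: the maps.* Given $v$, let $\zeta$ be the $z$-component of $x_\tau^v$ on $\bar I_\kappa$, and let $c$ be the $\mathcal C_\tau$-component of $Q_\tau v$. Define

$$
S_\tau(v)=\begin{cases}v&\text{on }(0,t_\kappa),\\ u^{\rm st}(\zeta,c)&\text{on }(t_\kappa,T),\end{cases}
\qquad E_\tau(v)=x^v_\tau(t_\kappa)-\Xi(\zeta,c).
$$

If $E_\tau(v)=0$, the two pieces of trajectory join continuously at $t_\kappa$. This proves item 1.

The $C^3$ bounds in item 3 follow from Step 1. We also have $|E_\tau(v)-E(v)|\le C\sqrt\tau$. By Taylor's formula along lines, uniform convergence and a $C^3$ bound imply $C^2$ convergence on a smaller ball. Carrying out the construction with $R+1$ in place of $R$ therefore proves item 3.

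*Step 3: every admissible control is obtained.* Let $u$ be admissible with $\|u\|\le R$. Extend $w=(y,z,u)$ by zero after $T$. By (2) and $F(0)=0$, it solves the equation for all $t>0$. Since $\dot x$ is bounded in $L^2$ and $x(T)=0$, we have

$$
|x|\le C\sqrt\tau\quad\text{on }[t_{\kappa+1},\infty).
$$

Clearly $w$ is bounded in $X_1$. We show by induction that it is bounded in $X_\kappa$.

Suppose $w$ is bounded in $X_k$, with $1\le k\le\nu$. We use the method of difference quotients. For $h>0$, the advance $w^h=w(\cdot+h)$ is also bounded in $X_k$ and solves the same autonomous equation. Hence

$$
\mathcal L(w^h-w)=\mathcal R(w^h)-\mathcal R(w).
$$

Lemma 1(i) and Lemma 2(ii) give

$$
\|w^h-w\|_k\le C\sqrt\tau\,\|w^h-w\|_k+C\|z^h-z\|_{L^2(I_k)} .
$$

The first term on the right is absorbed for small $\tau$. The second is at most $Ch\|\dot z\|\le Ch$. So the quotients $(w^h-w)/h$ are bounded in the Hilbert space $X_k$.

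Passing to a weak limit, the distributional derivatives of $\dot y$, $z(\cdot-\tau)$ and $u$ on $(t_k,\infty)$ are bounded in $Y_k$. These three functions are also bounded in $L^2(I_k)$. This says exactly that $w$ is bounded in $X_{k+1}$, and completes the induction.

By Lemma 1(iii), there is a unique $c\in\mathcal C_\tau$ with $\Pi c=\Pi u|_{I_\nu}$, and $\|c\|\le C_0\|u\|_{L^2(I_\nu)}$ with $C_0\ge1$ independent of $R$ and $\tau$. Choose the ball of Step 1 large enough to contain the bound just obtained. Then $w$ is the solution of (6). Taking $v=u\mathbf 1_{(0,t_\kappa)}+c$ proves item 2. $\square$

We define the reduced cost by

$$
J_\tau(v)=\|S_\tau(v)\|^2+\|v-Q_\tau v\|^2 .
$$

By item 3, $J_\tau-\|\cdot\|^2=O(\sqrt\tau)$ in $C^3$.

### B. Convergence Theorem

Fix $R>C_0(\|u_0\|+1)$. By $(H_3)$ and density, there are controls $e_1,\dots,e_n$, vanishing near $T$, whose images under $dE(u_0)$ form a basis. The inverse function theorem and Theorem 3 give the following *correction property*. For $v$ near $u_0$ and small $\tau\ge0$, there is $a\in\mathbb R^n$ such that

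$$
E_\tau\Big(v+\sum_i a_ie_i\Big)=0,\qquad |a|\le C|E_\tau(v)|.\tag{8}
$$

The same holds for the ordinary end-point map $v\mapsto x_\tau^v(T)$, which converges to $E$ in $C^2$ by the argument of Step 2.

**Existence and proof of (a).** Applying (8) with $v=u_0$ shows that $(\mathbf{RDV})_\tau$ is feasible and that $\limsup V^*(\tau)\le V(0)$. Constraint (2) is closed under uniform convergence of trajectories, so the direct method gives a minimizer $u_\tau$.

We have $|E(u_\tau)|\le C\tau$. Every weak limit point of $u_\tau$ is therefore admissible for $(\mathbf{OCP})_0$ and has cost at most $V(0)$. By $(H_2)$, it equals $u_0$. The norms converge too, so the convergence is strong. It follows that $x_\tau\to x_0$ uniformly and in $H^1(0,T)$.

Since $V(\tau)\le V^*(\tau)$, the same conclusions hold for the minimizers of $(\mathbf{OCP})_\tau$.

**Proof of (b).** By Theorem 3, $u_\tau=S_\tau(v_\tau)$ with $v_\tau\in\mathcal H_\tau$ and $v_\tau\to u_0$. Moreover, $v_\tau$ minimizes $J_\tau$ on $\{E_\tau=0\}$. Since $dE_\tau(v_\tau)\to dE(u_0)$ in norm, this constraint is regular. Thus

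$$
dJ_\tau(v_\tau)=\lambda_\tau\cdot dE_\tau(v_\tau),\qquad \lambda_\tau\to p_0(T).\tag{9}
$$

Test (9) with a variation $\delta v$ supported in $(0,t_\kappa)$, and let $\delta x$ be the corresponding state variation. The derivatives of $u^{\rm st}$ and $\Xi$ with respect to $\zeta\in C^0$ are $O(\sqrt\tau)$. By the Riesz representation theorem,

$$
2\langle u_\tau,\delta v\rangle=\lambda_\tau\cdot\delta x(t_\kappa)+\int\delta x\cdot d\mu_\tau ,\tag{10}
$$

where $\mu_\tau$ is a vector measure on $\bar I_\kappa$, independent of $\delta v$, with total variation $O(\sqrt\tau)$.

Set $\theta_0=0$, and define $p_\tau$ on $[0,t_\kappa]$ by the backward Volterra equation

$$
p_\tau(t)=\lambda_\tau+\mu_\tau((t,t_\kappa])+\sum_{i=0}^r\int_{\min(t+\theta_i\tau,\,t_\kappa)}^{t_\kappa}M_i(s)^\top p_\tau(s)\,ds .\tag{11}
$$

Multiply (11) by $\delta\dot x(t)$, integrate, and use Fubini's theorem and the linearized equation. This shows that the right-hand side of (10) equals $\int_0^{t_\kappa}p_\tau\cdot G(x_\tau)\,\delta v\,dt$. Hence $2u_\tau=G(x_\tau)^\top p_\tau$ almost everywhere on $(0,t_\kappa)$.

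For $t<t_{\kappa+1}$, the measure term in (11) is constant, and differentiation gives (3). Finally, by (a), the matrices $M_i$ converge in $L^2$ to their non-delayed counterparts. Gronwall's inequality applied to (11) gives $\sup_{[0,t_\kappa]}|p_\tau-p_0|\to0$.

**Proof of (c) and (d).** Put $\ell(v)=\|v\|^2-p_0(T)\cdot E(v)$, so that $\ell(u_0)=V(0)$ and $d\ell(u_0)=0$. We first establish three estimates.

1) *If $\hat u_\tau\to u_0$ in $L^2$ and $\hat u_\tau$ steers (1) to $x(T)=0$, then*

$$
|E(\hat u_\tau)|\le C\tau,\qquad \|\hat u_\tau\|^2=\ell(\hat u_\tau)+\tau W+o(\tau).\tag{12}
$$

Indeed, the delayed trajectory solves the non-delayed equation with the forcing term

$$
f_\tau=F\big(x,z(\cdot-\theta_1\tau),\dots,z(\cdot-\theta_r\tau)\big)-F(x,z,\dots,z).
$$

On $(0,\tau)$, this term tends uniformly to zero, by continuity of $\phi$. On $(\tau,T)$, the quotient $(z(t)-z(t-\theta_i\tau))/(\theta_i\tau)$ is an average of $\dot z$, and $\dot z\to\dot z_0$ in $L^2$. Therefore

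$$
f_\tau/\tau\to-\sum_i\theta_i\,\partial_iF(x_0,z_0,\dots,z_0)\,\dot z_0\quad\text{in }L^1(0,T).
$$

Variation of constants gives $p_0(T)\cdot E(\hat u_\tau)=-\int_0^T p_0\cdot f_\tau\,dt+o(\tau)=\tau W+o(\tau)$, which proves (12).

2) *As $v\to u_0$ in $L^2$,*

$$
\ell(v)\ge V(0)-o(|E(v)|).\tag{13}
$$

To see this, correct $v$ by (8) with $\tau=0$. The corrected control has $\ell\ge V(0)$. The correction changes $\ell$ by $o(|E(v)|)$, because $d\ell(u_0)=0$.

3) *With $\hat u_\tau$ as in 1), let $\tilde u_\tau$ equal $\hat u_\tau$ on $(0,t_\kappa)$ and $u_0$ on $(t_\kappa,T)$. Put $d_\tau=\hat u_\tau-\tilde u_\tau$. Then*

$$
\ell(\hat u_\tau)=\ell(\tilde u_\tau)+\|d_\tau\|^2+o(\sqrt\tau\,\|d_\tau\|),\qquad
|E(\tilde u_\tau)|\le C(\tau+\sqrt\tau\,\|d_\tau\|).\tag{14}
$$

The integral kernel of $p_0(T)\cdot dE(v)$ converges uniformly to $2u_0$ as $v\to u_0$ in $L^2$. Hence

$$
p_0(T)\cdot\big(E(\hat u_\tau)-E(\tilde u_\tau)\big)=2\langle u_0,d_\tau\rangle+o(\|d_\tau\|_{L^1}).
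$$

We also have $\|\hat u_\tau\|^2-\|\tilde u_\tau\|^2=2\langle u_0,d_\tau\rangle+\|d_\tau\|^2$ and $\|d_\tau\|_{L^1}\le\sqrt{\kappa\tau}\,\|d_\tau\|$. This proves the first part of (14). The second follows from (12) and the boundedness of the kernel of $dE$.

*Expansion of $V$.* Estimates (12) and (13), applied to minimizers of $(\mathbf{OCP})_\tau$, give $V(\tau)\ge V(0)+\tau W+o(\tau)$. For the reverse inequality, correct $u_0$ by $O(\tau)$ so that $x(T)=0$, and apply (12).

*Lower bound for $V^*$.* Take $\hat u_\tau=u_\tau$. Estimates (12)–(14) give

$$
V^*(\tau)\ge V(0)+\tau W+(1-o(1))\|d_\tau\|^2-o(\tau).\tag{15}
$$

Let $c_\tau$ be the $\mathcal C_\tau$-component of $v_\tau$. Both $\|c_\tau\|$ and $\|\zeta\|_\infty$ tend to zero, so (7) yields

$$
\|u_\tau-c_\tau\|_{L^2(t_\kappa,T)}=o(\sqrt\tau).\tag{16}
$$

Since $u_0$ is continuous and $c_\tau$ vanishes on the last $\nu$ intervals, rescaling and Pythagoras' theorem give

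$$
\frac{\|d_\tau\|}{\sqrt\tau}=\big(P+\|\hat c_\tau-c_*\|^2\big)^{1/2}+o(1).\tag{17}
$$

*Upper bound for $V^*$.* Let $v\in\mathcal H_\tau$ equal $u_0$ on $(0,t_\kappa)$ and have the component $c\in\mathcal C_\tau$ with $\hat c=c_*$. Then $\|c\|=O(\sqrt\tau)$ and $x^v_\tau(t_\kappa)=O(\tau)$. By (7), $E_\tau(v)=O(\tau)$.

Apply (8) and put $\hat u_\tau=S_\tau(v+\sum_i a_ie_i)$. This control is admissible. The profile $c$ is unchanged, because the $e_i$ vanish near $T$. So $\|d_\tau\|^2=\tau P+o(\tau)$, as in (17). Moreover, $\|\tilde u_\tau-u_0\|=O(\tau)$, and hence $\ell(\tilde u_\tau)=V(0)+O(\tau^2)$. By (12) and (14),

$$
V^*(\tau)\le V(0)+\tau(W+P)+o(\tau).
$$

Comparing this with (15) and (17) proves (c) and shows that $\hat c_\tau\to c_*$. Together with (16), this proves (d). $\square$

**Proof of Theorem 2.** Near $(u_0,p_0(T))$, the maps $\mathcal K_\tau$ are bounded in $C^2$ and converge to $\mathcal K_0$ in $C^1$. On a fixed small ball, $d\mathcal K_\tau$ is therefore uniformly close to the invertible operator $d\mathcal K_0(u_0,p_0(T))$. The contraction principle gives a unique zero there, and this zero tends to the center as $\tau\to0$. The usual Newton estimate gives quadratic convergence on a possibly smaller ball, still independent of $\tau$.

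By (9), every optimal control yields a zero of $\mathcal K_\tau$. These zeros tend to the center for every choice of optimal controls. For small $\tau$ they must all coincide with the zero just found. $\square$

### C. Remarks

Assumption $(H_4)$ cannot simply be dropped. Take $q=n=2$ and

$$
\dot x_1=\tanh x_2+\frac{|x(t-\tau)|^2}{1+|x(t-\tau)|^2},\qquad \dot x_2=u,\qquad \phi(t)=(t,0).
$$

Assumptions $(H_1)$–$(H_3)$ hold with $u_0=0$, since the linearization is a double integrator. If $x=0$ on $[a,T]$ with $0\le a\le T-\tau$, the first equation forces $x=0$ on $[a-\tau,T]$. Iterating contradicts the choice of $\phi$. So $(\mathbf{RDV})_\tau$ is infeasible for every $\tau>0$.

Assumption $(H_1)$ serves only to bound the trajectories of controls that are bounded in $L^2$. The results therefore also apply when $F$ has linear growth and $G$ is bounded.

The ratios $\theta_i$ need satisfy no arithmetic condition. The constants do depend on the gap $1-\theta_{r-1}$.

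## IV. Examples

*An exactly solvable case.* Consider $\dot x_1=x_2(t-\tau)$, $\dot x_2=u$, with $\phi\equiv(1,0)$ and $z=x$. Constraint (2) forces $x_2=0$ on $[T-2\tau,T]$. What remains is a double integrator with horizon $T-2\tau$, so

$$
V^*(\tau)=\frac{12}{(T-2\tau)^3}=\frac{12}{T^3}+\frac{72\,\tau}{T^4}+O(\tau^2).
$$

This agrees with Theorem 1, since $W=0$, $u_0(T)=6/T^2$ and $P=2u_0(T)^2=72/T^4$.

*Two inputs and two delays.* Consider

$$
\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_1(t-\tau)+x_2(t-\theta\tau),
$$

with $z=x$ and $0<\theta<1$. Here $\nu=1$ and $(H_4)$ holds. The space $\mathcal C$ consists of the pairs $(c^1,c^2)$ with $c^1(s)+c^2(s-1+\theta)=0$. If $u_0(T)=(\alpha,\beta)$, then

$$
P=\alpha^2+\beta^2+(1-\theta)\alpha^2+\tfrac{\theta}{2}(\alpha+\beta)^2 .
$$

With several inputs, the price of stopping can thus depend on the ratios of the delays.

*The vehicle of [1].* In a frame that moves with the desired final straight-line motion, the target is an equilibrium. Only the steering angle is delayed, so $q=m=1$ and $B=1$, and $(H_4)$ holds. Under $(H_2)$ and $(H_3)$, keeping the final heading costs $\tau u_0(T)^2+o(\tau)$ more than merely reaching it.

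## V. Conclusion and Perspectives

Under $(H_1)$–$(H_4)$ and for small delays, bringing a nonlinear delayed system to rest is equivalent to a problem with $n$ regular scalar constraints. Continuation from the non-delayed problem then applies, and the extra energy is $\tau P+o(\tau)$.

The results do not cover large delays, control constraints, or pairs $(A,B)$ that violate $(H_4)$. For such pairs, the example of Section III-C shows that nonlinear terms can decide feasibility. It would be interesting to know what replaces $P$ when the problem remains feasible.

## VI. Appendix

**Lemma 1.** *Assume $(H_4)$. For $1\le k\le\kappa$, there is an operator $\mathcal L^\flat:X_k\to Y_k$ with $\|\mathcal L-\mathcal L^\flat\|\le C\tau$ and the following properties.*

*(i) If $k\le\nu$, then $\|w\|_k\le C\big(\|\mathcal L^\flat w\|_k+\|z\|_{L^2(I_k)}\big)$.*

*(ii) If $k=\kappa$, the map $w\mapsto(\mathcal L^\flat w,\ z|_{I_\kappa},\ \Pi u|_{I_\nu})$ is an isomorphism onto $Y_\kappa\times L^2(I_\kappa,\mathbb R^q)\times L^2(I_\nu,N)$. Its inverse $\mathcal T$ is bounded uniformly in $\tau$.*

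*(iii) $\mathcal C$ is closed, and $\Pi$ maps it isomorphically onto $L^2((0,1),N)$. For $c\in\mathcal C_\tau$, the control component of $\mathcal T(0,0,\Pi c)$ equals $c$ on $I_\nu$.*

**Proof.** For $0\le j<k$, take the top derivatives of $\dot y$, $z(\cdot-\tau)$ and $u$ on $I_j$. Evaluate them at $t_j-s\tau$ and multiply by $\sqrt\tau$. Call the resulting functions $a_j(s)$, $b_{j+1}(s)$ and $c_j(s)$. They identify $X_k$ isometrically with a product of copies of $L^2(0,1)$. We identify $Y_k$ with such a product in the same way.

In these coordinates, the top derivative of $\dot z$ on $I_j$ is $b_j$, with $b_0=0$. The top derivative of $z(\cdot-\theta_i\tau)$ on $I_j$ equals $b_{j+1}(s-1+\theta_i)$ for $s>1-\theta_i$. For $s<1-\theta_i$, it is a lower derivative of $z(\cdot-\tau)$, or zero, and has $L^2$ norm $O(\tau\|w\|_k)$ by (4). The undelayed term of $dF(0)\xi$ is $O(\tau\|w\|_k)$ by (5).

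Dropping these small terms defines $\mathcal L^\flat$:

$$
(\mathcal L^\flat w)_j=\big(a_j-\mathcal A'b_{j+1}-B'c_j,\ \ b_j-\mathcal Ab_{j+1}-Bc_j\big).
$$

Here $\mathcal A'$ and $B'$ are defined like $\mathcal A$ and $B$, using the first $n-q$ rows. This operator does not depend on $\tau$.

Prescribe $b_k$ and $\mathcal L^\flat w$, and let $g_j$ be the second component of $(\mathcal L^\flat w)_j$. Once $\mathbf c=(c_0,\dots,c_{k-1})$ is known, the $b_j$ and $a_j$ are determined recursively. The only remaining condition is $b_0=0$, which reads

$$
\sum_{j<k}\mathcal A^jBc_j=-\mathcal A^kb_k-\sum_{j<k}\mathcal A^jg_j .\tag{18}
$$

The left-hand side equals $K_k\mathbf c+\mathcal D\mathbf c$. Here $\mathcal D$ is a finite sum of matrices times shifts that retard $s$ by at least $1-\theta_{r-1}$, and $\mathcal D=0$ if $r=1$. For any constant matrix $\Lambda$ of suitable size, $\Lambda\mathcal D$ is nilpotent on $L^2(0,1)$. So $I+\Lambda\mathcal D$ is invertible.

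If $k\le\nu$, then $K_k$ is injective. Taking for $\Lambda$ a left inverse of $K_k$ bounds $\mathbf c$ by the right-hand side of (18). This proves (i).

If $k=\kappa$, then $(H_4)$ shows that $\mathbf c\mapsto c_\nu$ is a bijection from $\ker K_\kappa$ onto $N$. Since $K_\kappa$ is onto, the matrix map $\mathbf c\mapsto(K_\kappa\mathbf c,\Pi c_\nu)$ is invertible. The same nilpotency argument shows that (18) has a unique solution for each prescribed $\Pi c_\nu$, with bounded dependence on the data. This proves (ii).

Finally, $\mathcal C$ is the set of components $c_\nu$ of the solutions of (18) with $k=\kappa$ and zero right-hand side. It is therefore the graph of a bounded operator over $L^2((0,1),N)$. On $I_\nu$, the top derivative of $u$ is $u$ itself. This proves (iii). $\square$

**Lemma 2.** *Fix $k\ge1$ and $R>0$.*

*(i) On the set $\|w\|_k+\|z\|_\infty\le R$, equipped with this norm, $\mathcal R$ is a smooth map into $Y_k$. It is $O(\sqrt\tau)$, together with its derivatives up to order three.*

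*(ii) If $\|w\|_k,\|w'\|_k\le R$ and $\|z\|_\infty,\|z'\|_\infty\le R\sqrt\tau$, then*

$$
\|\mathcal R(w)-\mathcal R(w')\|_k\le C\sqrt\tau\,\|w-w'\|_k .
$$

**Proof.** The chain rule gives the Sobolev regularity required in $Y_k$, so it suffices to estimate top derivatives.

Let $j<k-1$. The map $\mathcal R$ vanishes to second order at the origin. Its top derivative on $I_j$ is therefore a finite sum of terms of the following form: a smooth function of $\xi$, times at least two factors that are components of $\xi$, of $u$, or of their derivatives. At most one factor has top order.

Estimate one factor, the one of top order if there is one, in $L^2$ by $C\|w\|_k$. By (4), all other factors, and $\xi$ itself, are bounded uniformly by $C\sqrt\tau\,\|w\|_k$. Each term is thus smooth in $w$ and is $O(\sqrt\tau)$ with all its derivatives, for the norm $\|\cdot\|_k$ alone. This gives both claims on $I_j$.

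On $I_{k-1}$ no time derivative is taken. By (5), the term $(G(x)-G(0))u$ is $O(\sqrt\tau)$ in $L^2$, with all its derivatives, again for the norm $\|\cdot\|_k$ alone. For the remaining term $F(\xi)-dF(0)\xi$, we use

$$
\|\xi\|_\infty\le C\big(\|z\|_\infty+\sqrt\tau\,\|w\|_k\big).
$$

In case (i), this term and its derivatives with respect to $w$ are bounded in $L^\infty$. They are thus $O(\sqrt\tau)$ in $L^2(I_{k-1})$. In case (ii), its increment is at most

$$
C(|\xi|+|\xi'|)\,|\xi-\xi'|\le C\sqrt\tau\,|\xi-\xi'|,
$$

and $\|\xi-\xi'\|_{L^2(I_{k-1})}\le C\|w-w'\|_k$. $\square$

## References

[1] R. Bonalli, B. Hérissé, E. Trélat. *Solving optimal control problems for delayed control-affine systems with quadratic cost by numerical continuation.* arXiv:1703.05115, 2017.

[2] R. Bonalli, B. Hérissé, E. Trélat. *Continuity of Pontryagin extremals with respect to delays in nonlinear optimal control.* SIAM J. Control Optim. 57 (2019). arXiv:1805.11990.

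[3] N. N. Krasovskii. *Theory of Control of Motion* (in Russian). Nauka, Moscow, 1968.

[4] H. T. Banks, M. Q. Jacobs, C. E. Langenhop. *Characterization of the controlled states in $W_2^{(1)}$ of linear hereditary systems.* SIAM J. Control 13 (1975).

[5] H. T. Banks, G. A. Kent. *Control of functional differential equations of retarded and neutral type to target sets in function space.* SIAM J. Control 10 (1972).

[6] M. Q. Jacobs, T.-J. Kao. *An optimum settling problem for time lag systems.* J. Math. Anal. Appl. 40 (1972).

[7] F. Colonius. *Stable and regular reachability for relaxed hereditary differential systems.* SIAM J. Control Optim. 20 (1982), 675–694.

[8] A. Manitius, R. Triggiani. *Function space controllability of linear retarded systems: a derivation from abstract operator conditions.* SIAM J. Control Optim. 16 (1978).

[9] F. Colonius. *On approximate and exact null controllability of delay systems.* Systems Control Lett. 5 (1984), 209–211.

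[10] P. Barkhayev. *Minimum energy exact null-controllability problem for linear time-delay equations.* arXiv:2004.10149, 2020.

[11] R. G. Underwood, D. F. Young. *Null controllability of nonlinear functional differential equations.* SIAM J. Control Optim. 17 (1979).

[12] P. Sannuti, P. B. Reddy. *Asymptotic series solution of optimal systems with small time delay.* IEEE Trans. Automat. Control 18 (1973).
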